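# EXACT MULTIPLIER FUNCTIONS FOR VARIATIONAL PROBLEMS WITH POINTWISE CONSTRAINTS.

Claude

*Autonomous unpublished manuscript*

## ABSTRACT.

A coercive integral of quadratic growth is minimized over maps from a bounded domain in $\mathbb R^d$ into a compact connected manifold $N=\{g=0\}$. The boundary values are prescribed and admit a feasible map of finite energy. Mårtensson's generalized Lagrangian, with a penalty containing first derivatives, is shown to be exact for a finite parameter in three cases.

1. $N$ is simply connected. The parameter is then independent of the domain and the boundary values, which is false for every other $N$.
2. $\pi_1(N)$ is finite, $d\ge3$, the domain is bi-Lipschitz to a ball, and the boundary values are Lipschitz.
3. $N$ is arbitrary and the integrand is convex in the gradient. Either $d=2$, or the principal part is the Dirichlet integral, the domain is $C^2$, and the boundary values are Lipschitz.

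The minimizers may be degenerate and discontinuous. For a torus and a convex integrand with discontinuous coefficients, no Lagrangian of quadratic growth is exact.

## 1. INTRODUCTION.

This paper concerns the minimization of

$$f(u)=\int_\Omega F(x,u,\nabla u)\,dx$$

subject to $g(u(x))=0$ almost everywhere and to a boundary condition. Harmonic maps and liquid crystals are the standard examples. The solutions need not be continuous. For instance, $x/|x|$ minimizes the Dirichlet integral in the unit ball of $\mathbb R^3$ under the constraint $|u|=1$.

There are two classical ways to remove the constraint. The first is to add $c\int|g(u)|^2$. This is the Ginzburg–Landau approximation, whose theory describes the limit $c\to\infty$ [1], [2], [3]. For finite $c$ its minimizers are in general infeasible.

The second is to introduce a multiplier field and look for a saddle point, as in [4]. Hestenes' combination of multiplier and penalty [5] does not turn this into a minimum problem. Even with the optimal multiplier, $x/|x|$ is not a local minimizer of his functional for any $c$ (Example 1).

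In finite dimensions, Mårtensson [6] and Fletcher [7] let the multiplier be a function of $u$. This gives one smooth function which is exact for finite $c$; see [8], [9] for recent developments. Nonsmooth exact penalties are known in optimal control [10]. For harmonic maps, the closest work is that of Hamilton [11] and Fritz [12], who change the metric near $N$ so that $N$ becomes totally geodesic. That device concerns maps which stay uniformly close to $N$. A map of almost minimal energy need not do so, since it can leave $N$ on a small set and thereby avoid a topological obstruction.

We carry the multiplier function of [6] over to integrals and measure the constraint violation by

$$P(u)=\int_\Omega |\nabla (g(u))|^2+|g(u)|^2(1+|\nabla u|^2)\,dx .$$

The generalized Lagrangian

$$H(u,c)=f(u)+\langle\mu(u),g(u)\rangle+cP(u)$$

is again a first order integral of quadratic growth. Its integrand is explicit, and it is smooth if $F$ is smooth. In the three cases of the abstract we prove that

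$$H(u,c)\ge f^*+(c-c_0)P(u)$$

for every unconstrained competitor $u$, where $f^*$ is the constrained infimum and $c_0$ is finite. In particular, on a $C^2$ domain with Lipschitz boundary values, the energy minimizing maps into any compact connected manifold are exactly the unconstrained minimizers of $H(\cdot,c)$ for $c>c_0$. We know of no earlier smooth exact penalty that covers singular minimizers.

Section 2 contains the assumptions and some known results. Exactness is proved in Section 3. The simply connected case follows quickly from the projection method of Hardt, Kinderlehrer and Lin [13], [14]. The other two cases are the main results, and there no such projection exists. For finite $\pi_1(N)$ we lift the competitor to the universal cover outside a set of small capacity. For arbitrary $N$ we prove an energy decay estimate, uniform in $c$, which prevents minimizers from leaving $N$. Section 4 gives counterexamples, and Section 5 treats the Ritz method.

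## 2. ASSUMPTIONS AND KNOWN RESULTS.

Throughout, $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain, $d\ge2$, and the following conditions hold.

i) $g:\mathbb R^n\to\mathbb R^m$ is smooth and bounded together with its derivatives, and $\liminf_{|y|\to\infty}|g(y)|>0$. The set $N=g^{-1}(0)$ is a compact connected submanifold of positive dimension without boundary, and $\ker g_y(y)=T_yN$ on $N$.

ii) $F(x,y,\xi)$ is measurable in $x$ and $C^2$ in $(y,\xi)$. For some $\Lambda\ge1$,

$$F\ge\Lambda^{-1}|\xi|^2,\qquad |\partial_y^i\partial_\xi^jF|\le\Lambda(1+|\xi|^2)^{1-j/2}\quad(i+j\le2).$$

iii) The set $\mathcal U=\{u\in H^1(\Omega,\mathbb R^n):u=\varphi\text{ on }\partial\Omega\}$ contains a feasible map, that is, a map with values in $N$ almost everywhere.

We write $\mathcal F$ for the set of feasible maps in $\mathcal U$ and $f^*=\inf_{\mathcal F}f$. Local minimizers are understood with respect to the $L^2$ distance.

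The kernel condition in i) holds when the constraint gradients are linearly independent. It also permits redundant constraints, so that projective spaces are included. The conditions at infinity can be arranged by composing $g$ with a diffeomorphism of $\mathbb R^n$ onto a large ball which is the identity near $N$.

**Lemma 1** ([14, Lemma 6.1], in the form of [15, Lemma 2.2])

Let $M$ be a compact connected submanifold of positive dimension in an open cube $\mathcal Q\subset\mathbb R^k$. There are a closed set $X\subset\mathcal Q\setminus M$, contained in finitely many planes of codimension 2, and a locally Lipschitz retraction $\kappa:\mathcal Q\setminus X\to M$ with $|D\kappa|\le C/\operatorname{dist}(\cdot,X)$. If $M$ is simply connected, the planes can be taken of codimension 3.

The next lemma is the averaging argument of [13], [14], in the localized form that we need.

**Lemma 2**

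Let $M$ be as in Lemma 1 and simply connected, and let $L>0$. Suppose that $z\in H^1(\Omega,\mathbb R^k)$ satisfies $|z|\le L$ and has its trace in $M$. Then there is $\hat z\in H^1(\Omega,M)$ with the same trace, such that $\hat z=z$ on $\{z\in M\}$ and

$$\int_{\{z\notin M\}}|\nabla\hat z|^2\le C(M,L)\int_{\{z\notin M\}}|\nabla z|^2 .$$

Proof: Apply Lemma 1 in a large cube, and choose $\sigma\in(0,1)$ with $4\sigma<\operatorname{dist}(X,M)$. For $|a|<\sigma$ put

$$z_a=z+\min\{1,\operatorname{dist}(z,M)/\sigma\}\,a. \tag{1}$$

Where $\operatorname{dist}(z,M)<\sigma$, the point $z_a$ lies within $2\sigma$ of $M$, and there $D\kappa$ is bounded. Elsewhere $z_a=z+a$, and $\int_{|a|<\sigma}|D\kappa(z+a)|^2da\le C$ because $X$ has codimension 3. By Fubini's theorem, $\hat z=\kappa(z_a)$ satisfies the estimate for a set of $a$ of positive measure.

To justify the chain rule and the trace, approximate $\kappa$ in $H^1$ by Lipschitz maps $\kappa_j$ which equal $\kappa$ within $3\sigma$ of $M$. The same computation shows that a subsequence of $\kappa_j(z_a)$ converges to $\kappa(z_a)$ in $H^1$ for almost every $a$. ∎

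**Lemma 3** ([16])

If $B$ is a ball, every map in $H^1(B,N)$ has an $H^1$ lifting to the universal cover of $N$. On a connected open set, two $H^1$ liftings differ by a covering transformation.

## 3. EXACTNESS OF THE GENERALIZED LAGRANGIAN.

For $h\in H_0^1\cap L^\infty$ write $f'(u)h=\int_\Omega (F_y\,h+F_\xi\,\nabla h)$.

**Definition 1**

Let $R(y)$ be a smooth $n\times m$ matrix function, bounded with its derivatives, which equals the pseudo-inverse of $g_y$ on $N$. The multiplier function $\mu(u)$ is the functional

$$\langle\mu(u),\zeta\rangle=-f'(u)\,[R(u)\zeta],\qquad \zeta\in H^1_0\cap L^\infty(\Omega,\mathbb R^m).$$

For independent constraints one may take $R=g_y^T(g_yg_y^T+|g|^2I)^{-1}$, which is the choice in Example 3 of [6].

**Definition 2**

With $s=Rg$, the generalized Lagrangian is

$$H(u,c)=\int_\Omega\big(F-F_y\,s(u)-F_\xi\,s_y(u)\nabla u\big)\,dx+cP(u).$$

It is *exact* with threshold $c_0$ if $H(u,c_0)\ge f^*$ for all $u\in\mathcal U$. It is *locally exact* at a constrained local minimizer $u^*$ if, for some $c_0$, we have $H(u,c_0)\ge f(u^*)$ for all $u\in\mathcal U$ in an $L^2$ neighbourhood of $u^*$.

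On $\mathcal F$ we have $H=f$, and outside $\mathcal F$ we have $P>0$. Exactness therefore implies that for $c>c_0$ the constrained and unconstrained problems have the same infimum and the same minimizers. Local exactness implies that $u^*$ is an unconstrained local minimizer of $H(\cdot,c)$ for $c\ge c_0$.

Choose $\delta>0$ so small that the nearest point projection onto $N$ is smooth near $T=\{|g|\le\delta\}$. Let $A\in C_c^\infty(\mathbb R^n,\mathbb R^n)$ agree with that projection near $T$. Put

$$q(y,\xi)=|g_y\xi|^2+|g|^2|\xi|^2,\qquad p=q+|g|^2,$$

so that $P(u)=\int p(u,\nabla u)$. We first compare $H$ with $f(A(u))$. Such compositions are used in finite dimensions in [9].

**Lemma 4**

There is $C_1=C_1(g,R,\Lambda,d)$ such that

$$\big|F-F_ys-F_\xi s_y\xi-F(x,A(y),A_y\xi)\big|\le C_1p,\qquad |\xi|^2\le C_1\big(|A_y\xi|^2+q\big).$$

In particular, $|H(u,0)-f(A(u))|\le C_1P(u)$.

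Proof: Outside $T$ both inequalities follow from $|g|>\delta$. On $T$ the second follows from $\xi=A_y\xi-(A_y\xi-\xi)$ and the bound for $\zeta$ below.

On $N$, the matrices $A_y$ and $s_y$ are the tangential and normal projections. Hence $\eta=A(y)-y$ vanishes on $N$, and $b=\eta+s$ vanishes there together with its derivative. Locally, suitable components of $g$ are normal coordinates. Taylor's formula and a partition of unity give $\eta=\sum g^i\eta_i$ and $b=\sum g^ig^jb_{ij}$ on $T$, with smooth coefficients. With $\zeta=A_y\xi-\xi$ we obtain

$$|\eta|\le C|g|,\quad|\zeta|\le C\sqrt q,\quad|b|\le C|g|^2,\quad|b_y\xi|\le C|g|\sqrt q .$$

By ii),

$$F(x,y+\eta,\xi+\zeta)=F+F_y\eta+F_\xi\zeta+O(p).$$

Now insert $\eta=b-s$ and $\zeta=b_y\xi-s_y\xi$. The terms containing $b$ are $O(p)$. ∎

**Theorem 1**

Let $N$ be simply connected. Then $H$ is exact, and locally exact at every constrained local minimizer, with a threshold depending only on $g$, $R$, $\Lambda$ and $d$.

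Proof: Apply Lemma 2 to $z=A(u)$. The resulting map $w\in\mathcal F$ equals $A(u)$ outside $Z=\{A(u)\notin N\}$, and $|g(u)|>\delta$ on $Z$. Thus

$$f(w)\le f(A(u))+\Lambda\int_Z(1+|\nabla w|^2)\le f(A(u))+CP(u)\le H(u,C+C_1).$$

This proves exactness. If $u^*$ is feasible, then $|u-u^*|$ is bounded below on $Z$ by a positive constant. Hence $|w-u^*|\le C|u-u^*|$ on $\Omega$, and local exactness follows. ∎

In the next two theorems we treat global and local exactness together. Put $\hat f=f+J$ and $\hat f^*=\inf_{\mathcal F}\hat f$. For the global statement, $J=0$. For a local minimizer $u^*$,

$$J(u)=K\Big(\int_\Omega\min\{1,|u-u^*|^2\}-\varepsilon\Big)_+,\qquad K=f(u^*)/\varepsilon .$$

Since $N$ is bounded and $f\ge0$, we have $\hat f^*=f(u^*)$ for small $\varepsilon$. Moreover $J(A(u))=0$ for $u$ near $u^*$. In both cases $J$ is nonnegative and continuous in $L^2$, and

$$|J(u)-J(w)|\le K\,|\{u\ne w\}|. \tag{2}$$

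By Lemma 4 it suffices to find a $c$ such that

$$\hat f(A(u))+cP(u)\ge\hat f^*\qquad\text{for all }u\in\mathcal U. \tag{3}$$

**Theorem 2**

Let $\pi_1(N)$ be finite and $d\ge3$. Assume that $\bar\Omega$ is a bi-Lipschitz image of the closed unit ball and that $\varphi$ is Lipschitz. Then $H$ is exact, and locally exact at every constrained local minimizer.

Proof: To prove (3) we use only (2), the continuity of $\hat f$ on $H^1$, and the bounds $\Lambda^{-1}|\xi|^2\le F\le\Lambda(1+|\xi|^2)$. A bi-Lipschitz change of variables preserves these properties and changes $P$ by a bounded factor. We may thus assume that $\Omega$ is the unit ball. By density we may also assume that $u$ is Lipschitz. Constants below do not depend on $u$.

Let $\rho:M\to N$ be the universal covering. The manifold $M$ is compact, and we embed it in some $\mathbb R^k$. Since $\partial\Omega$ is simply connected, $\varphi$ has a Lipschitz lifting $\tilde\varphi$.

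The proof has four steps. We locate the defects of $u$, lift $u$ away from them, estimate the set where the lifting may fail, and repair $u$ on that set.

*Step 1.* Apply Lemma 1 to $N$, with codimension 2, and form $z_a$ from $z=A(u)$ as in (1). The set $\Gamma=z_a^{-1}(X)$ is compact and lies in

$$Z=\{\operatorname{dist}(z,N)\ge\sigma\}\subset\{|g(u)|>\delta\}\subset\Omega .$$

On $Z$ we have $z_a=z+a$. Let $\Pi$ be the orthogonal projection onto the two-dimensional normal space of one of the planes covering $X$. The coarea formula gives

$$\int_{\mathbb R^2}\mathcal H^{d-2}\big(Z\cap\{\Pi z=t\}\big)\,dt\le\int_Z|\nabla z|^2\le CP(u).$$

As in [17], we can therefore fix $a$ so that

$$\mathcal H^{d-2}(\Gamma)\le CP(u). \tag{4}$$

The map $w_0=\kappa(z_a)$ is continuous from $\bar\Omega\setminus\Gamma$ to $N$, and it equals $A(u)$ where $|g(u)|\le\delta$.

*Step 2.* Let $x\in\Omega\setminus\Gamma$. Call a direction $\omega\in S^{d-1}$ admissible if the segment from $x$ to $\partial\Omega$ in that direction misses $\Gamma$. By (4), almost every direction is admissible. Lift $w_0$ along the segment, starting with $\tilde\varphi$ at the boundary, and let $V(x,\omega)\in\rho^{-1}(w_0(x))$ be the value reached at $x$. The admissible pairs $(x,\omega)$ form an open set, on which $V$ is continuous.

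Suppose that the plane through $x$ spanned by $\omega$ and $\omega'$ misses $\Gamma$. It cuts $\bar\Omega$ in a disc on which $w_0$ has a continuous lifting. This lifting can be chosen equal to $\tilde\varphi$ on the boundary circle. Hence $V(x,\omega)=V(x,\omega')$.

Now choose $\omega$ and $\omega'$ independently and uniformly. The random plane meets a ball $B_t(y)$ with probability at most $C(t/|x-y|)^{d-2}$. By covering, it meets a compact set $\Gamma'$ at distance at least $r$ from $x$ with probability at most $Cr^{2-d}\mathcal H^{d-2}(\Gamma')$. Summation over dyadic shells gives

$$\operatorname{Prob}\{V(x,\omega)\ne V(x,\omega')\}\le U(x):=C_d\int_\Gamma|x-y|^{2-d}\,d\mathcal H^{d-2}(y).$$

Let $p_i$ be the probabilities of the different values of $V(x,\cdot)$. If $U(x)<1/3$, then $\max p_i\ge\sum p_i^2>2/3$. In that case we define $\tilde u(x)$ to be the value taken by this majority of directions. On $\partial\Omega$ we put $\tilde u=\tilde\varphi$.

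The map $\tilde u$ is continuous. At an interior point $x$, choose a compact set of directions of probability greater than $2/3$ on which $V(x,\cdot)=\tilde u(x)$. For $x'$ near $x$ these directions remain admissible and give values near $\tilde u(x)$. One of them belongs to the majority at $x'$.

Next let $x'$ tend to $x\in\partial\Omega$. The directions with $\omega\cdot x'\ge0$ reach the boundary within distance $(1-|x'|^2)^{1/2}$, so they give values near $\tilde\varphi(x)$. They have probability $1/2$, so again one of them belongs to the majority.

*Step 3.* Put

$$\psi=\min\{1,\ 3U+|g(u)|/\delta\}.$$

This function equals 1 near $\Gamma$, and $U$ is smooth outside $\Gamma$. Hence $\psi$ is Lipschitz on $\bar\Omega$.

The function $U$ is a Newtonian potential, so $-\Delta U$ is a constant multiple of $\mathcal H^{d-2}$ restricted to $\Gamma$. Mollifying, and testing this equation with the truncated potential, we get

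$$\int|\nabla\min\{1,3U\}|^2\le C\mathcal H^{d-2}(\Gamma).$$

Also $\int_\Omega\min\{1,3U\}^2\le3\int_\Omega U\le C\mathcal H^{d-2}(\Gamma)$. With (4) this yields

$$\int_\Omega(|\nabla\psi|^2+\psi^2)\le CP(u),\qquad|\{\psi>1/2\}|\le CP(u). \tag{5}$$

On the relatively open set $\{\psi<1\}\subset\bar\Omega$, the map $\tilde u$ is a continuous lifting of the Lipschitz map $A(u)$. It is therefore locally Lipschitz there, and $|\nabla\tilde u|\le C|\nabla A(u)|$.

*Step 4.* Fix a Lipschitz extension $z_0:\bar\Omega\to\mathbb R^k$ of $\tilde\varphi$. For $1/2\le t<t'<1$ put

$$\eta=\min\Big\{1,\frac{(\psi-t)_+}{t'-t}\Big\},\qquad z=(1-\eta)\tilde u+\eta z_0,\qquad I(t)=\int_{\{\psi>t\}}|\nabla A(u)|^2 .$$

The map $z$ is Lipschitz, is bounded independently of $u$, and has trace $\tilde\varphi$. Apply Lemma 2 in $M$ and put $w=\rho(\hat z)$. Then $w\in\mathcal F$, and $w=A(u)$ on $\{\psi\le t\}$. By (5),

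$$\int_{\{\psi>t\}}|\nabla w|^2\le C\big(I(t)-I(t')\big)+\frac{CP(u)}{(t'-t)^2}.$$

Let $D=\hat f^*-\hat f(A(u))$. Since $\hat f^*\le\hat f(w)$, the bounds on $F$ together with (2) and (5) give, with some $C_2>1$,

$$D\le C_2\big(I(t)-I(t')\big)+\frac{C_2P(u)}{(t'-t)^2}-\Lambda^{-1}I(t). \tag{6}$$

If $D\le0$ there is nothing to prove. Otherwise

$$I(t')\le\theta I(t)+(t'-t)^{-2}P(u),\qquad\theta=1-(C_2\Lambda)^{-1}\in(0,1).$$

We iterate as in [18]. Choose $\tau\in(\sqrt\theta,1)$ and use the levels $t_j=1/2+\tau^j/4$. Since $I$ is bounded,

$$I(3/4)\le\frac{16P(u)}{(1-\tau)^2}\sum_{j\ge0}(\theta/\tau^2)^j\le CP(u).$$

Taking $t=3/4$ and $t'=7/8$ in (6), we obtain $D\le CP(u)$. This is (3). ∎

When $\pi_1(N)$ is infinite the universal cover is not compact, and Step 4 breaks down. We then study an unconstrained minimizer directly.

**Theorem 3**

Let $N$ be arbitrary and let $F$ be convex in $\xi$. Assume either that

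a) $d=2$, or that

b) $d\ge3$, $\partial\Omega$ is $C^2$, $\varphi$ is Lipschitz, and $\big|F(x,y,\xi)-|\xi|^2\big|\le\Lambda(1+|\xi|)$.

Then $H$ is exact, and locally exact at every constrained local minimizer.

The proof requires two lemmas. For $c\ge1$ put $e_c(y,\xi)=|A_y\xi|^2+cq(y,\xi)$ and

$$E(u,D)=\int_De_c(u,\nabla u),\qquad G(u,D)=\int_D F(x,A(u),\nabla A(u))+cq(u,\nabla u).$$

Then $\Lambda^{-1}E\le G\le\Lambda(E+|D|)$. We have $e_c(y,\xi)=\operatorname{tr}(\xi^TS_c(y)\xi)$ with $S_c$ positive definite. Thus $e_c$, and likewise $q$, makes sense for derivatives along a surface, and

$$e_c(y,\xi\Pi)\le\|\Pi\|^2e_c(y,\xi) \tag{7}$$

for every linear map $\Pi$. Consequently, estimates obtained by deforming the domain do not depend on $c$.

The integrand of $G$ is convex in $\xi$, and it is coercive by Lemma 4. Hence $G(u,\Omega)+J(A(u))$ has a minimizer $v=v_c$ in $\mathcal U$. Comparison with a fixed feasible map shows that $G(v,\Omega)\le C$. Here and for the rest of this section, constants are independent of $c$. By (2),

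$$G(v,D)\le G(w,D)+K|D| \tag{8}$$

whenever $w\in\mathcal U$ equals $v$ outside $D$.

**Lemma 5**

Under the assumptions of Theorem 3 there is $\Theta$, independent of $c$, such that

$$G(v,\Omega\cap B_r(x))\le\Theta r^{d-2}\qquad(x\in\Omega,\ r>0).$$

Proof: In case a) this is the bound on the total energy. In case b) we use comparison with cones, as in [19], with a displaced vertex near the boundary. It suffices to consider $r\le r_0$, where $r_0$ is small. Put $D=\Omega\cap B_r(x)$ and $E(r)=E(v,D)$. Since $\Lambda(1+|\xi|)\le r|\xi|^2+C/r$, inequality (8) implies

$$E(r)\le(1+Cr)E(w,D)+Cr^{d-1}. \tag{9}$$

If $\bar B_r(x)\subset\Omega$, put $a=x$. Otherwise let $x_1$ be a nearest boundary point and put $a=x-kr^2\nu(x_1)$, where $\nu$ denotes the outer normal. For $y\in\partial\Omega\cap\bar B_r(x)$ we have $|(y-x_1)\cdot\nu(y)|\le Cr^2$ and $\nu(y)\cdot\nu(x_1)\ge1/2$. For a suitable $k=k(\Omega)$ it follows that

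$$(y-a)\cdot\nu(y)\ge r^2 .$$

For small $r_0$ we have $a\in D$. Within $\bar B_r(x)$, a ray from $a$ can cross $\partial\Omega$ only outwards and transversally. So $D$ is star-shaped about $a$, with a Lipschitz radial function.

Since $\varphi$ is Lipschitz, the trace of $v$ belongs to $H^1(\partial D)$ for almost every $r$. Define

$$w(a+t(y-a))=v(y),\qquad y\in\partial D,\ 0<t\le1.$$

The projection onto the tangent plane at $y$ along $y-a$ has norm $|y-a|/((y-a)\cdot\nu)$. The volume element is $t^{d-1}(y-a)\cdot\nu\,dt\,d\mathcal H^{d-1}$. Hence (7) gives

$$E(w,D)\le\frac1{d-2}\int_{\partial D}\frac{|y-a|^2}{(y-a)\cdot\nu}\,e_c(v,\nabla_{\rm tan}v).$$

On the spherical part of $\partial D$ the quotient is at most $r(1+Cr)$. On $\partial\Omega$ it is at most 4, and there $e_c(v,\nabla_{\rm tan}v)=|\nabla_{\rm tan}\varphi|^2\le C$. From (9),

$$E(r)\le\frac{(1+Cr)\,r}{d-2}E'(r)+Cr^{d-1}.$$

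Thus $\vartheta(r)=1+r^{2-d}E(r)$ satisfies $\vartheta'\ge-C\vartheta$. Therefore $\vartheta(r)\le C\vartheta(r_0)\le C$. ∎

The next lemma says that, on a sphere where $v$ is far from $N$ on average, there is an extension almost as good as a harmonic one. The difficulty is that $v$ may return to $N$ on a small set, where $e_c/c$ degenerates. We use the skeleton construction of Luckhaus [20], arranged so that it involves no interpolation in the target. Let $B$ be the unit ball and $S=\partial B$. Gradients on $S$ are tangential.

**Lemma 6**

For all $L,\varepsilon>0$ there is $c_1$ with the following property. Let $c\ge c_1$, and let $h\in H^1(S,\mathbb R^n)$ satisfy

$$E_S:=\int_Se_c(h,\nabla h)\le L,\qquad\frac1{|S|}\int_S|g(h)|\ge\frac\delta2 .$$

Then $h$ has an extension $w\in H^1(B,\mathbb R^n)$ with

$$\int_B\Lambda|\nabla A(w)|^2+cq(w,\nabla w)\le\frac c{d-1}\int_Sq(h,\nabla h)+\varepsilon E_S. \tag{10}$$

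Proof: The left side of (10) is coercive and weakly lower semicontinuous, and the right side is continuous in $h$. It is therefore enough to treat smooth $h$, with $2L$ and $\delta/3$ in place of $L$ and $\delta/2$. We use small parameters $\lambda$ and $\eta$, with $1/\lambda$ an integer. Constants denoted by $C$ do not depend on them.

Divide the boundary of $[-1,1]^d$ into cubes of side $\lambda$ and project it radially onto $S$. Let $\Sigma^i$ be the $i$-skeleton. Put $\phi=|g(h)|$, with mean $\bar\phi$, and note that $|\nabla\phi|^2+\phi^2|\nabla h|^2\le e_c/c$. By averaging over rotations and by Poincaré's inequality on $S$, the grid can be placed so that

$$\int_{\Sigma^i}e_c(h,\nabla h)\le C\lambda^{i+1-d}E_S\quad(1\le i\le d-1),\qquad\int_{\Sigma^1}|\phi-\bar\phi|^2\le C\lambda^{2-d}L/c. \tag{11}$$

The set $\Sigma^1$ is a connected graph. For large $c$, (11) first gives $\phi\ge\delta/4$ on $\Sigma^1$. It then shows that the oscillation of $h$ on $\Sigma^1$ is at most $C_\lambda(L/c)^{1/2}$.

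Choose $y_0\in h(\Sigma^1)$ and put $|\xi|_0^2=q(y_0,\xi)$. This Euclidean norm is equivalent to the usual one, uniformly in $y_0$. For $|y-y_0|_0\le2\eta$,

$$\big|q(y,\xi)-|\xi|_0^2\big|\le C\eta|\xi|_0^2,\qquad|A_y\xi|^2\le C|\xi|_0^2. \tag{12}$$

Define a folding map by

$$\Phi(y_0+t\omega)=y_0+\min\{t,(2\eta-t)_+\}\,\omega,\qquad|\omega|_0=1,\ t\ge0 .$$

It is 1-Lipschitz for $|\cdot|_0$ and constant for $t\ge2\eta$. Put $z=\Phi(h)$. For large $c$ we have $z=h$ on $\Sigma^1$. By (12), the derivatives along every cell satisfy

$$|\nabla z|_0^2\le(1+C\eta)\,q(h,\nabla h),\qquad e_c(z,\nabla z)\le Ce_c(h,\nabla h).$$

The harmonic extension $Z$ of $z$ satisfies $|Z-y_0|_0\le\eta$. Expansion in spherical harmonics gives $\int_B|\nabla Z|_0^2\le(d-1)^{-1}\int_S|\nabla z|_0^2$. Hence

$$\int_B\Lambda|\nabla A(Z)|^2+cq(Z,\nabla Z)\le\Big(1+C\eta+\frac Cc\Big)\frac c{d-1}\int_Sq(h,\nabla h). \tag{13}$$

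Put $w(x)=Z(x/(1-\lambda))$ for $|x|\le1-\lambda$. This rescaling does not increase the integral.

It remains to join $z$ to $h$ in the shell, which we identify with $S\times[0,\lambda]$. On $\Sigma^1\times[0,\lambda]$ put $w(x,t)=h(x)$. Suppose that $w$ has been defined over $\Sigma^{i-1}$, where $i\ge2$. For each $i$-cell, $w$ is then known on the boundary of the prism over that cell, with $z$ and $h$ on the two ends. The prism is uniformly bi-Lipschitz to a ball of radius $\lambda$ and dimension $i+1\ge3$. Extend $w$ homogeneously of degree zero from its centre. By (7), the energy in the prism is at most $C\lambda$ times the energy on its boundary.

Let $W_i$ be the integral of $e_c(w,\nabla w)$ over $\Sigma^i\times[0,\lambda]$. By (11),

$$W_1\le C\lambda^{3-d}E_S,\qquad W_i\le C\lambda\big(W_{i-1}+\lambda^{i+1-d}E_S\big).$$

Thus $W_{d-1}\le C\lambda E_S$. Together with (13), this proves (10) with the error $C(\lambda+\eta+1/c)E_S$. Choose first $\lambda$ and $\eta$ small, and then $c_1$ large. ∎

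Proof of Theorem 3: We show that $|g(v)|\le\delta$ almost everywhere when $c$ is large. Then $A(v)\in\mathcal F$, and for every $u\in\mathcal U$,

$$\hat f(A(u))+cP(u)\ge G(v,\Omega)+J(A(v))\ge\hat f(A(v))\ge\hat f^*,$$

which is (3).

Extend $\phi=|g(v)|\in H^1_0(\Omega)$ by zero. For $x\in\Omega$ and $0<r\le r_x=\operatorname{dist}(x,\partial\Omega)$, let $m(r)$ be the mean of $\phi$ over $\partial B_r(x)$, and put $G(r)=G(v,B_r(x))$. The function $m$ is continuous, and for almost every $x$ it tends to $\phi(x)$ as $r\to0$. Since $|\nabla\phi|^2\le q(v,\nabla v)$,

$$|m(r)-m(r/2)|\le Cr^{1-d}\int_{B_r(x)}|\nabla\phi|\le C\big(r^{2-d}G(r)/c\big)^{1/2}. \tag{14}$$

Because $\Omega$ is Lipschitz, $\phi$ vanishes on a fixed fraction of $B_{2r_x}(x)$. The Poincaré and trace inequalities and Lemma 5 give $m(r_x)\le C(\Theta/c)^{1/2}<\delta/2$ for large $c$.

Suppose that $m(0+)=\phi(x)>\delta$, and let $r_1$ be the smallest radius with $m(r_1)=\delta/2$. We claim that for almost every $r<r_1$,

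$$G(r)\le\frac r{d-3/2}\,G'(r)+Cr^d. \tag{15}$$

If $r^{3-d}G'(r)\ge d\Theta$, this follows from Lemma 5. Otherwise $h(\omega)=v(x+r\omega)$ satisfies the assumptions of Lemma 6, with $E_S\le\Lambda r^{3-d}G'(r)\le\Lambda d\Theta$. Inserting the rescaled extension in (8), we get

$$G(r)\le\Big(\frac1{d-1}+\varepsilon\Lambda\Big)rG'(r)+Cr^d .$$

For a fixed small $\varepsilon$ this proves (15).

By (15), $(r^{3/2-d}G(r))'\ge-Cr^{1/2}$. Integration up to $r_1$ and Lemma 5 give

$$r^{2-d}G(r)\le(\Theta+Cr_1^2)\,(r/r_1)^{1/2},\qquad0<r\le r_1 .$$

Now sum (14) over $r=2^{-j}r_1$, $j\ge0$. The result is

$$\delta/2<m(0+)-m(r_1)\le Cc^{-1/2},$$

where $C$ is independent of $x$ and $c$. This is impossible for large $c$. ∎

## 4. EXAMPLES.

The first example compares $H$ with Hestenes' functional. The other two show that the limits of the theorems are not caused by our particular choice of $H$.

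We call a Carathéodory integrand $\ell(x,y,\xi)$ a *Lagrangian of quadratic growth* for the problem if two conditions hold. First, $\ell=F$ whenever $y\in N$ and $g_y\xi=0$. Second, $|\ell|\le C_L(1+|\xi|^2)$ for $|y|\le L$, for every $L$. The integrand of $H(\cdot,c)$ is of this kind.

**Example 1**

Let $F=|\xi|^2$, and let $N$ be the unit sphere, with $g=|y|^2-1$ for $|y|\le2$. In this region Mårtensson's choice is $R=2y/(2+g)^2$, and the integrand of $H$ is

$$\frac{4+g^2}{(2+g)^2}|\nabla u|^2-\frac{2(2-g)}{(2+g)^3}|\nabla g|^2+c\big(|\nabla g|^2+g^2(1+|\nabla u|^2)\big),\qquad g=g(u).$$

Take $n=d=3$ and $\Omega=B$. The map $u^*=x/|x|$ is a constrained minimizer [21]. By Theorem 1 it minimizes $H(\cdot,c)$ among all maps with the same boundary values when $c\ge c_0$.

Its Lagrange multiplier is $\lambda^*=-2/|x|^2$. Hestenes' functional $\int|\nabla u|^2+\lambda^*g+cg^2$ has at $u^*$, in the direction $h$, the second order term

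$$\int_B|\nabla h|^2-\frac2{|x|^2}|h|^2+4c\,(u^*\cdot h)^2 .$$

The best constant in Hardy's inequality is $1/4<2$, so the first two terms have a negative integral for some $h\in C_c^\infty$. Replacing $h$ by $h(x/r)$ multiplies this integral by $r$, and that of the last term by $r^3$. Hence $u^*$ is not a local minimizer of Hestenes' functional for any $c$.

**Example 2**

Assume that $N$ is not simply connected, and take $\Omega=B$ and $F=|\xi|^2$. We show that no single Lagrangian of quadratic growth is exact for all smooth boundary values. The reason is the failure of linear estimates for extensions, which is known in trace theory [22].

Let $\gamma:\mathbb R\to N$ be a smooth noncontractible loop with $\gamma(t)=y_0$ for $|t|\ge1$. Put $\varphi_\varepsilon(x)=\gamma(x_1/\varepsilon)$. The same formula gives a smooth feasible extension. The unconstrained extension

$$u_\varepsilon=y_0+\Big(1-\frac{1-|x|}\varepsilon\Big)_+\big(\gamma(x_1/\varepsilon)-y_0\big)$$

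is bounded. Its gradient is $O(1/\varepsilon)$ and is supported in a set of volume $O(\varepsilon^2)$. Therefore $\int\ell(x,u_\varepsilon,\nabla u_\varepsilon)$ stays bounded as $\varepsilon\to0$.

Now let $u$ be feasible. Extend it by $\gamma(x_1/\varepsilon)$ to a larger ball and apply Lemma 3. We obtain a lifting $\tilde u$ with boundary values $\tilde\gamma(x_1/\varepsilon)$, where $\tilde\gamma$ lifts $\gamma$. Put $b=\operatorname{dist}(\tilde\gamma(1),\tilde\gamma(-1))>0$. The function

$$\zeta=\min\{b,\operatorname{dist}(\tilde u,\tilde\gamma(-1))\}$$

satisfies $|\nabla\zeta|\le|\nabla u|$. As $\varepsilon\to0$, its trace tends to $b$ times the indicator function of a hemisphere, which is not in $H^{1/2}$. Hence $f^*\to\infty$.

Together with Theorem 1, this shows that *a threshold independent of the boundary values exists for the Dirichlet integral on the ball if and only if $N$ is simply connected.*

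**Example 3**

Let $d\ge3$, $\Omega=B$ and $N=(S^1)^d\subset\mathbb C^d$, with boundary values $\varphi_j=e^{ix_j}$. Put

$$F=|\xi|^2+\chi(y)\Big(\sum_{j,k}\beta_{jk}(x)\operatorname{Im}(\bar y_j\xi_{jk})\Big)^2,\qquad\beta=(d-2)I+d\,\frac{xx^T}{|x|^2},$$

where $\chi\ge0$ is smooth, has compact support and equals 1 near $N$. This integrand is convex in $\xi$ and satisfies ii).

By Lemma 3, applied as in Example 2, the feasible maps are $u_j=e^{i\theta_j}$ with $\theta\in H^1$ and $\theta=x$ on $\partial B$. For these maps

$$f(u)=\int_B|\nabla\theta|^2+(\beta:\nabla\theta)^2 .$$

This is De Giorgi's functional [23]. Its unique minimizer is

$$\theta^*=x|x|^{-\alpha},\qquad\alpha=\frac d2\Big(1-\big((2d-2)^2+1\big)^{-1/2}\Big)\in\Big(1,\frac d2\Big).$$

The corresponding map $u^*$ satisfies $\int_{B_r}|\nabla u^*|^2=k_0r^{d-2\alpha}$ with $k_0>0$.

Let $\ell$ be any Lagrangian of quadratic growth. For $0<\tau<1$, let $\eta$ vanish in $B_r$, equal 1 outside $B_{(1+\tau)r}$, and be linear in $|x|$ in between. For $u=\eta u^*$,

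$$\int\ell(x,u,\nabla u)-\int\ell(x,u^*,\nabla u^*)\le C\tau^{-1}r^{d-2}+(C\tau-1)\,k_0r^{d-2\alpha}.$$

Fix $\tau$ with $C\tau<1/2$. Since $\alpha>1$, the right side is negative for small $r$, while $u\to u^*$ in $H^1$ as $r\to0$.

Thus *$u^*$ is not even a local minimizer for any Lagrangian of quadratic growth.* The finiteness of $\pi_1(N)$ cannot be omitted from Theorem 2, and the condition on the principal part cannot be omitted from Theorem 3 b).

## 5. COMPUTATIONAL ASPECTS.

Minimization over continuous feasible trial functions may converge to the wrong value. There are smooth boundary values of degree zero from $S^2$ to $S^2$ for which the infimum of the Dirichlet integral over continuous feasible maps exceeds $f^*$ [24]. The generalized Lagrangian is continuous on the affine space $\mathcal U$, so it has no such gap. The ordinary Ritz method can therefore be used with one fixed value of $c$.

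**Corollary**

Assume the hypotheses of Theorem 1, 2 or 3, and fix $c>c_0$. Let $\mathcal U_k\subset\mathcal U$ be trial sets whose $H^1$ distance from each $u\in\mathcal U$ tends to zero. Let $u_k$ minimize $H(\cdot,c)$ over $\mathcal U_k$, up to an error tending to zero. Then

$$0\le(c-c_0)\,\|g(u_k)\|_{H^1}^2\le H(u_k,c)-f^*\to0 .$$

If $F$ is convex in $\xi$, a subsequence of $u_k$ converges weakly in $H^1$ to a constrained minimizer.

Proof: The continuity of $H(\cdot,c)$ gives $\limsup H(u_k,c)\le f^*$. Exactness gives $(c-c_0)P(u_k)\le H(u_k,c)-f^*$, and $\|g(u_k)\|_{H^1}^2\le P(u_k)$. By Lemma 4, $f(A(u_k))\to f^*$ and $u_k$ is bounded in $H^1$. A weak limit $u$ of a subsequence is feasible, and $A(u_k)$ converges weakly to $u$ along that subsequence. Lower semicontinuity gives $f(u)\le f^*$. ∎

Every trial function, feasible or not, thus gives an upper bound for $f^*$. For the Dirichlet integral and $c\ge C_1+1$, Lemma 4 also shows that the integrand of $H$ is $c|g|^2$ plus a quadratic form in $\nabla u$ with eigenvalues between $1/C_1$ and $Cc$. These bounds do not deteriorate when the trial sets are refined.

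The theorems concern global minimizers and the neighbourhoods of constrained local minimizers. They do not exclude infeasible stationary points, or infeasible local minimizers, of $H$ with values above $f^*$.
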